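\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}

\title{Limits of local pruning in the solution of tropical vector inequalities with many rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}
We study how many sparse matrices remain when a two-sided max-plus inequality with $m$ rows and $n$ unknowns is solved by matrix sparsification, and the matrices are pruned by forbidding combinations of entries in at most $k$ rows. Let $g$ be the largest number of edges in a graph on $n$ vertices without cycles of length at most $k$. For fixed $n\geq3$ and $k\geq2$, we show that the best pruning which keeps all regular solutions covered leaves $\Theta(m^{g})$ matrices in the worst case, although $O(m^{n-1})$ matrices always suffice. We give explicit bounds for all $m\geq g$. If the pruning only has to keep a system of generators, the exponent is still $(1-o(1))g$ for fixed $k$ as $n$ grows. For fixed $n\geq4$, the backtracking procedure of Krivulin, which compares rows in pairs, produces $\Theta(m^{n(n-1)/2})$ matrices in the worst case.
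\end{abstract}

\section{Introduction}

Vector inequalities $\bm{A}\bm{x}\leq\bm{B}\bm{x}$ over the max-plus semifield describe tropical polyhedral cones and encode mean payoff games \cite{Akian2012}. To find all their solutions, one can eliminate the rows one after another \cite{Butkovic1984}, or split the problem into cases according to which term dominates in each row \cite{Lorenzo2011,Sergeev2011}.

The matrix sparsification method of Krivulin \cite{Krivulin2020} is of the second kind. A case is given by a sparse matrix that retains one entry in each row of $\bm{B}$. Every case is solved in closed form, and the results are merged into one system of generators. With $m$ rows and $n$ unknowns, the number of sparse matrices can be exponential in $m$. The method therefore includes a backtracking procedure, which discards matrices by two criteria that each compare a pair of rows. The evaluation of its complexity is left in \cite{Krivulin2020} for future research.

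Comparatively few matrices are really needed. The cell decomposition of Develin and Sturmfels \cite{Develin2004} shows that $\binom{m+n-1}{n-1}$ of them cover all regular solutions. Moreover, for fixed $n$ the solution set has only $O(m^{\lfloor(n-1)/2\rfloor})$ extreme generators \cite{Allamigeon2011}. This raises the question of how close to these numbers one can come with better criteria of the same kind, which compare two, three or $k$ rows at a time.

In this paper we answer the question for inequalities with many rows. We allow any list of forbidden combinations of entries in at most $k$ rows, chosen with full knowledge of $\bm{A}$ and $\bm{B}$ and at no computational cost. The answer depends on the largest number $g=g_{k}(n)$ of edges in a graph on $n$ vertices without cycles of length at most $k$.

Let $N_{k}(m,n)$ be the worst-case number of matrices left by the best list that keeps all regular solutions covered. We prove for all $k\geq2$, $n\geq3$ and $m\geq g$ that
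\begin{equation}
0
\leq
\ln N_{k}(m,n)-g\ln\frac{m}{g}
\leq
\min\bigl\{3g\ln n,\ 37k^{2}n^{1+1/\lfloor k/2\rfloor}\bigr\}.
\label{I-main}
\end{equation}
For fixed $n$ and $k$ this gives $N_{k}(m,n)=\Theta(m^{g})$. The exponent is $\binom{n}{2}$ for pairs of rows and $\lfloor n^{2}/4\rfloor$ for triples. It becomes linear in $n$ only when $k$ is at least of order $\ln n$.

We then show that little is gained if the remaining matrices only have to provide generators of the solution set: for fixed $k$ and growing $n$, the exponent is at least $(1-o(1))g$. Finally, we prove that the procedure of \cite{Krivulin2020} has exponent exactly $\binom{n}{2}$ for $n\geq4$. Its worst case is thus far from the number of matrices needed, but for large $n$ no pairwise criteria have a substantially smaller exponent.

The closest earlier results concern the reverse-free codes of F\"uredi, Kantor, Monti and Sinaimeri \cite{Furedi2010}, which are the case $k=2$ of the rigid families used below. The order $m^{n(n-1)/2}$ for such codes of length $m$ over a fixed alphabet of size $n$ goes back, as far as we know, to that work, and we do not claim it. Cibulka \cite{Cibulka2013} found their largest size up to a factor $e^{O(m)}$ in the opposite range $m\leq n$. Our upper bound starts from the shattering method of \cite{Pajor1985,Natarajan1989,Daniely2015}, which Kozma and Moran \cite{Kozma2013} used to relate orientations without directed cycles to subgraphs without cycles. We apply this method recursively to obtain the second error term in \eqref{I-main}. The lower bound for generators uses cover-free families \cite{Kautz1964,Erdos1985}.

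Section~\ref{S-P} collects the notation and known facts, and Section~\ref{S-L} states the problem. The bounds \eqref{I-main} are proved in Section~\ref{S-C}, and the bound for generators in Section~\ref{S-G}. Section~\ref{S-B} analyzes the backtracking procedure, and Section~\ref{S-N} gives examples.

\section{Preliminary definitions and results}
\label{S-P}

\subsection{Max-plus matrices and vectors}

We work in the semifield $\mathbb{R}_{\max,+}$, with addition $\oplus=\max$, multiplication $+$, zero $\mathbb{0}=-\infty$ and one $\mathbb{1}=0$. Matrix expressions are tropical, so that $(\bm{A}\bm{x})_{i}=\max_{j}(a_{ij}+x_{j})$. Scalar expressions are written in ordinary arithmetic, and $[n]=\{1,\ldots,n\}$.

An entry is nonzero if it differs from $\mathbb{0}$. A vector is \textit{regular} if all its entries are nonzero, and a matrix is \textit{row-regular} if each row has a nonzero entry. The matrix $\bm{G}^{-}$ is obtained by transposing $\bm{G}$ and changing the signs of its nonzero entries.

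\subsection{Solution by sparse matrices}

Consider the inequality
\begin{equation}
\bm{A}\bm{x}\leq\bm{B}\bm{x}
\label{I-AB}
\end{equation}
with $m\times n$ matrices. As in \cite{Krivulin2020}, we always assume that the matrices are row-regular and \textit{refined}, which means that $a_{ij}$ and $b_{ij}$ are never both nonzero.

A \textit{selection} on a set of rows $I\subseteq[m]$ is a map $\pi\colon I\to[n]$ such that $b_{i\pi(i)}\ne\mathbb{0}$ for all $i\in I$. It is \textit{full} if $I=[m]$. A full selection $\sigma$ defines the sparse matrix $\bm{G}_{\sigma}$, which retains the entries $b_{i\sigma(i)}$ and has $\mathbb{0}$ elsewhere. It also defines two sets of solutions of \eqref{I-AB},
\begin{equation*}
X_{\sigma}=\{\bm{x}:(\bm{A}\oplus\bm{B})\bm{x}\leq\bm{G}_{\sigma}\bm{x}\}
\quad\subseteq\quad
Y_{\sigma}=\{\bm{x}:\bm{A}\bm{x}\leq\bm{G}_{\sigma}\bm{x}\}.
\end{equation*}
In $Y_{\sigma}$, the selected term alone satisfies each row. In $X_{\sigma}$, it is also a largest term.

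It is shown in \cite{Krivulin2020} that the sets $X_{\sigma}$ cover all regular solutions. With the notation $\bm{H}=\bm{G}_{\sigma}^{-}(\bm{A}\oplus\bm{B})$, the set $X_{\sigma}$ contains regular vectors exactly when $\mathop\mathrm{tr}\bm{H}^{n}\leq\mathbb{1}$, and it is then generated by the columns of $\bm{I}\oplus\bm{H}^{n-1}$. The final generating matrix is assembled from these columns.

\subsection{Graphs without short cycles}

For $k\geq2$, let $g_{k}(n)$ be the largest number of edges in a simple graph on $n$ vertices with no cycle of length at most $k$. Thus $g_{2}(n)=\binom{n}{2}$, $g_{3}(n)=\lfloor n^{2}/4\rfloor$, and $g_{k}(n)\geq n-1$ with equality for $k\geq n$. The Moore bound \cite{Alon2002} implies
\begin{equation}
g_{k}(n)\leq n^{1+1/\lfloor k/2\rfloor}.
\label{I-Moore}
\end{equation}

The girth conjecture of Erd\H{o}s asserts that \eqref{I-Moore} gives the right order for each fixed $k$. This is known for $2\leq k\leq7$ and $k=10,11$. For all $k$ and $n\geq2$, one has $g_{k}(n)\geq cn^{1+1/k}$ with an absolute constant $c>0$. We refer to \cite{Furedi2013} for a survey.

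We write an edge as $f=uv$ with $u<v$. Both our constructions rest on the next observation.

\begin{lemma}
\label{L-forest}
Let $F$ be a set of at most $k$ edges in a graph without cycles of length at most $k$. Let $\mu\geq1$ be an integer, and $t_{f}\in\{0,\ldots,\mu\}$ for $f\in F$. Then one can assign integers $x_{w}$ with $|x_{w}|\leq3k\mu$ to the vertices so that, for all $f=uv\in F$ and all integers $c$, the number $\eta_{f}=x_{u}-t_{f}$ satisfies
\begin{equation}
\begin{aligned}
x_{u}-c&\geq\eta_{f}>x_{v}+c&&\text{if $c\leq t_{f}$},
\\
x_{v}+c&\geq\eta_{f}>x_{u}-c&&\text{if $c>t_{f}$}.
\end{aligned}
\label{I-threshold}
\end{equation}
\end{lemma}
\begin{proof}
The edges of $F$ form a forest. Assign $0$ to one vertex in each component, including the isolated vertices, and determine the other values from the equations $x_{u}-x_{v}=2t_{f}+1$. Then $|x_{w}|\leq k(2\mu+1)\leq3k\mu$, and \eqref{I-threshold} follows from $\eta_{f}=x_{u}-t_{f}=x_{v}+t_{f}+1$.
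\end{proof}

\section{Local pruning of sparse matrices}
\label{S-L}

A \textit{test of width $k$} for inequality \eqref{I-AB} is any set of selections, each defined on at most $k$ rows. A full selection \textit{survives} if none of its restrictions belongs to the test.

We consider two ways to require that no solution is lost. A test is \textit{covering} if every regular solution lies in $X_{\sigma}$ for some surviving $\sigma$. It is \textit{generating} if every regular solution is a tropical sum of finitely many vectors, each lying in $Y_{\sigma}$ for some surviving $\sigma$. Every covering test is generating. So is every test whose survivors yield a correct generating matrix by the method of \cite{Krivulin2020}.

For a given inequality, take the least number of survivors over all covering tests of width $k$. Let $N_{k}(m,n)$ be the maximum of this number over all inequalities with $m$ rows and $n$ unknowns. Define $M_{k}(m,n)$ in the same way with generating tests, so that $M_{k}(m,n)\leq N_{k}(m,n)$. Our problem is to estimate these two functions.

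One explicit test serves for all upper bounds. Two maps $I\to[n]$ are \textit{rearrangements} of each other if they take each value equally often. The weight of a map $\pi\colon I\to[n]$ is $\sum_{i\in I}b_{i\pi(i)}$. The \textit{exchange test} of width $k$ consists of the selections $\pi$ on at most $k$ rows that have a rearrangement $\pi'\ne\pi$ of the same or greater weight.

A family $\mathcal{F}$ of maps $[m]\to[n]$ is called \textit{$k$-rigid} if, for every set $I$ of at most $k$ rows, no two distinct members of $\mathcal{F}|_{I}=\{\sigma|_{I}:\sigma\in\mathcal{F}\}$ are rearrangements of each other.

\begin{lemma}
\label{L-exchange}
The exchange test of width $k$ is covering, and its survivors form a $k$-rigid family.
\end{lemma}
\begin{proof}
Take a regular solution $\bm{x}$, and let $\sigma(i)$ be the least $j$ that maximizes $b_{ij}+x_{j}$. Then $\bm{x}\in X_{\sigma}$. Suppose that $\pi'$ is a rearrangement of $\sigma|_{I}$ of the same or greater weight. Then
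\begin{equation*}
\sum_{i\in I}(b_{i\pi'(i)}+x_{\pi'(i)})
\geq
\sum_{i\in I}(b_{i\sigma(i)}+x_{\sigma(i)}).
\end{equation*}
Hence each $\pi'(i)$ is also a maximizer, and $\pi'(i)\geq\sigma(i)$. The two maps have the same sum of values on $I$, so $\pi'=\sigma|_{I}$. Therefore $\sigma$ survives.

If two distinct selections on at most $k$ rows are rearrangements of each other, then at least one belongs to the test. This proves rigidity.
\end{proof}

Suppose that distinct maps $\sigma$ and $\tau$ are rearrangements of each other. The arcs $\sigma(i)\to\tau(i)$ with $\sigma(i)\ne\tau(i)$ enter and leave each column equally often, so they contain a cycle of length at most $n$. The restrictions of $\sigma$ and $\tau$ to the rows of this cycle are again distinct rearrangements. A member of an $n$-rigid family is thus determined by the multiplicities of its values, and we recover the known bound
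\begin{equation}
N_{n}(m,n)\leq\binom{m+n-1}{n-1}.
\label{I-global}
\end{equation}

\section{Number of matrices left by covering tests}
\label{S-C}

\subsection{Upper bound}

Fix $n$ and $k$, and let $L(m)$ be the largest size of a $k$-rigid family of maps $[m]\to[n]$, with $L(0)=1$. Rigidity is preserved by restriction to a subset of rows. It is also preserved by adding a row on which all maps agree, so $L$ is nondecreasing.

A \textit{box of side $\ell$} in a family $\mathcal{F}$ consists of a set $I\subseteq[m]$ and $\ell$-element sets $T_{i}\subseteq[n]$, $i\in I$, such that $\prod_{i\in I}T_{i}\subseteq\mathcal{F}|_{I}$. Its dimension is $|I|$. Every nonempty family has one box of dimension $0$. The next lemma is a counting form, in the manner of \cite{Pajor1985}, of the shattering lemmas in \cite{Natarajan1989,Daniely2015}.

\begin{lemma}
\label{L-shatter}
For every family $\mathcal{F}$ of maps $[m]\to[n]$ and every $\ell\geq2$,
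\begin{equation*}
|\mathcal{F}|\leq\sum(\ell-1)^{m-|I|},
\end{equation*}
where the sum is over all boxes of side $\ell$ in $\mathcal{F}$.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being clear. Let $\mathcal{F}_{j}$ consist of the restrictions to $[m-1]$ of those $\sigma\in\mathcal{F}$ with $\sigma(m)=j$, and add up the bounds for $\mathcal{F}_{1},\ldots,\mathcal{F}_{n}$. A box on $I\subseteq[m-1]$ that occurs in exactly $c\geq1$ of these families contributes $c(\ell-1)^{m-1-|I|}$.

This box occurs in $\mathcal{F}$ and has $\binom{c}{\ell}$ extensions to boxes in $\mathcal{F}$ on $I\cup\{m\}$. Together they contribute $(\ell-1+\binom{c}{\ell})(\ell-1)^{m-1-|I|}$ to the sum for $\mathcal{F}$. Different boxes have different extensions, and $c\leq\ell-1+\binom{c}{\ell}$, which completes the step.
\end{proof}

In a rigid family, boxes of large side have small dimension.

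\begin{lemma}
\label{L-box}
For every integer $r\geq1$, a box of side $2r$ in a $k$-rigid family has dimension at most $d(r)=g_{k}(\lceil n/r\rceil)$.
\end{lemma}
\begin{proof}
Consider the incidence graph of the box, which joins each row $i\in I$ to the columns in $T_{i}$. It has no cycle of length at most $2k$. Indeed, such a cycle gives distinct rows $i_{1},\ldots,i_{p}$ and distinct columns $j_{1},\ldots,j_{p}$, where $2\leq p\leq k$, with $j_{a},j_{a+1}\in T_{i_{a}}$ and $j_{p+1}=j_{1}$. The maps $i_{a}\mapsto j_{a}$ and $i_{a}\mapsto j_{a+1}$ are then both restrictions of members of the family, contrary to rigidity.

Divide the columns into $r$ classes of size at most $\lceil n/r\rceil$. For each $i\in I$ and each class that meets $T_{i}$, join the elements of $T_{i}$ in this class by a path, and label its edges with $i$. Each row supplies at least $2r-r=r$ edges. We obtain a multigraph with at least $r|I|$ edges, all inside the classes.

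Suppose that it has a cycle of length at most $k$, counting two parallel edges as a cycle. The edges with a given label form a forest, so the labels $i$ and $i'$ of the two edges at some vertex $v$ of the cycle differ. The rest of the cycle gives a walk from $i$ to $i'$ in the incidence graph that avoids $v$ and visits at most $k-1$ columns. Shortening it to a path and adding $v$ produces a cycle of length at most $2k$, which is impossible.

Each class therefore spans at most $d(r)$ edges, and $r|I|\leq rd(r)$.
\end{proof}

\begin{theorem}
\label{T-upper}
Let $k\geq2$, $n\geq3$, $g=g_{k}(n)$ and $m\geq g$. Then
\begin{equation*}
\ln N_{k}(m,n)
\leq
\ln L(m)
\leq
g\ln\frac{m}{g}+\min\bigl\{3g\ln n,\ 37k^{2}n^{1+1/\lfloor k/2\rfloor}\bigr\}.
\end{equation*}
\end{theorem}
\begin{proof}
The first inequality follows from Lemma~\ref{L-exchange}. To prove the second, note that a box of side $2r$ on $I$ is determined by $2r$ members of $\mathcal{F}|_{I}$, the $a$th of which takes the $a$th smallest element of every $T_{i}$. Lemmas~\ref{L-shatter} and~\ref{L-box} thus give, for all integers $m'\geq0$ and $r\geq1$,
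\begin{equation}
L(m')
\leq
(2r-1)^{m'}L(d(r))^{2r}\sum_{i\leq d(r)}\binom{m'}{i}.
\label{I-recursion}
\end{equation}

Take $m'=m$ and $r=1$. Since $\sum_{i\leq g}\binom{m}{i}\leq(em/g)^{g}$, we obtain
\begin{equation}
\ln L(m)\leq g\ln\frac{m}{g}+g+2\ln L(g).
\label{I-first}
\end{equation}
The trivial bound $L(g)\leq n^{g}$ yields the first term of the minimum.

For the second term, put $h=\lfloor k/2\rfloor$ and $E=n^{1+1/h}$, and define
\begin{equation*}
\varphi(r)=r^{1+1/(2h)}\ln L(d(r)),
\qquad
r=1,2,\ldots
\end{equation*}
For $r\geq n$ we have $d(r)=0$ and $\varphi(r)=0$, so $\varphi$ attains a finite maximum $\Phi$. For $r<n$ we have $\lceil n/r\rceil\leq2n/r$. Hence \eqref{I-Moore} gives $d(r)\leq4Er^{-1-1/h}$ for all $r$.

Apply \eqref{I-recursion} with $m'=d(r)$, and with $r'=(2r)^{4h}$ in place of $r$. Bounding the sum by $2^{m'}$, we find
\begin{equation*}
\ln L(d(r))\leq d(r)\ln(4r')+2r'\ln L(d(r')).
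\end{equation*}
We multiply by $r^{1+1/(2h)}$ and use $(r')^{1/(2h)}=4r^{2}$ to get
\begin{equation*}
\varphi(r)\leq4Er^{-1/(2h)}\ln(4r')+\tfrac{1}{2}\varphi(r').
\end{equation*}

Here $\ln(4r')\leq5h+4h\ln r$ and $r^{-1/(2h)}\ln r\leq2h/e\leq h$. The first term on the right is therefore at most $4E(5h+4h^{2})\leq36h^{2}E$. It follows that $\Phi\leq36h^{2}E+\Phi/2$, and so
\begin{equation*}
\ln L(g)=\varphi(1)\leq72h^{2}E\leq18k^{2}E.
\end{equation*}
Substitution into \eqref{I-first}, together with $g\leq E$, finishes the proof.
\end{proof}

\subsection{Lower bound}

\begin{theorem}
\label{T-lower}
Let $k\geq2$, $n\geq3$, $g=g_{k}(n)$ and $m\geq g$. Then $N_{k}(m,n)\geq(m/g)^{g}$.
\end{theorem}
\begin{proof}
Take a graph on $[n]$ with $g$ edges and no cycle of length at most $k$. Assign to its edges integers $m_{f}\geq\lfloor m/g\rfloor$ with sum $m$. The rows correspond to the pairs $(f,c)$ with $c\in[m_{f}]$, and are numbered arbitrarily. Put $K=6km$. If $(f,c)$ has number $i$ and $f=uv$, then row $i$ is
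\begin{equation}
\max_{w\ne u,v}x_{w}-K(m+1-i)
\leq
\max(x_{u}-c,\,x_{v}+c).
\label{I-rows}
\end{equation}
The matrices of this inequality are refined and row-regular.

For a vector of thresholds $t=(t_{f})$ with $t_{f}\in\{0,\ldots,m_{f}\}$, let $\sigma_{t}$ select $u$ in row $(f,c)$ if $c\leq t_{f}$, and $v$ otherwise. This defines $\prod_{f}(m_{f}+1)\geq(m/g)^{g}$ distinct full selections. We show that they all survive every covering test of width $k$.

Let $I$ be a set of at most $k$ rows, and $F$ be the set of their edges. Take the vector $\bm{x}$ given by Lemma~\ref{L-forest} with $\mu=m$. In every row, the left-hand side of \eqref{I-rows} is at most $-3km$, and the right-hand side is at least $-3km$. Thus $\bm{x}$ is a regular solution, and lies in $X_{\sigma}$ for some survivor $\sigma$.

By \eqref{I-threshold}, the term selected by $\sigma_{t}$ is the unique largest term on the right of each row in $I$. Hence $\sigma|_{I}=\sigma_{t}|_{I}$, and this restriction does not belong to the test.
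\end{proof}

Theorems~\ref{T-upper} and~\ref{T-lower} prove \eqref{I-main}, and have the following consequence.

\begin{corollary}
For fixed $k\geq2$ and $n\geq3$, we have $N_{k}(m,n)=\Theta(m^{g_{k}(n)})$ as $m\to\infty$.
\end{corollary}

\section{Tests that keep only generators}
\label{S-G}

The preceding proof does not apply to generating tests. The vectors used there may satisfy a row through both terms, and they may be sums of other solutions. To exclude the first possibility, we need to adjust the left-hand sides for any $k$ edges independently. One new unknown per edge would be too many, so the edges share a small stock of unknowns. To exclude the second, we add rows that prevent these unknowns from being decreased.

The sharing is arranged by a cover-free family \cite{Kautz1964,Erdos1985}. We include the standard existence proof. Throughout this section, $k\geq2$, $n\geq3$ and
\begin{equation*}
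s=k\lceil24k^{4}\ln n\rceil.
\end{equation*}

\begin{lemma}
\label{L-cover}
For every positive integer $\gamma<n^{2}$, there are $\gamma$ subsets of $[s]$ such that each has at least $k$ elements outside the union of any fewer than $2k^{2}$ of the others.
\end{lemma}
\begin{proof}
Put $r=2k^{2}$ and $s_{0}=s/k\geq6r^{2}\ln n$. Form $\gamma$ subsets of $[s_{0}]$ by including each element in each subset independently with probability $1/r$. Fix one subset and fewer than $r$ others, which can be done in at most $\gamma^{r}$ ways. An element lies in the first and in none of the others with probability at least $r^{-1}(1-1/r)^{r-1}\geq1/(3r)$. The probability that for some choice there is no such element is at most $\gamma^{r}e^{-s_{0}/(3r)}<1$. It remains to replace each element by $k$ copies.
\end{proof}

\begin{theorem}
\label{T-generating}
Suppose that $\nu=n-2s-1\geq2$, and put $\gamma=g_{k}(\nu)$. Then, for all $m\geq\gamma+8ks$,
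\begin{equation*}
M_{k}(m,n)\geq\left(\frac{m}{\gamma+8ks}\right)^{\gamma}.
\end{equation*}
The bound holds for an inequality in which $\bm{B}$ has two nonzero entries per row, and all nonzero entries of $\bm{A}$ and $\bm{B}$ are integers of absolute value at most $m$.
\end{theorem}
\begin{proof}
Take a graph on $[\nu]$ with $\gamma$ edges and no cycle of length at most $k$. Assign to its edges the sets $S_{f}\subseteq[s]$ from Lemma~\ref{L-cover}. Put $\mu=\lfloor m/(\gamma+8ks)\rfloor$ and $R=4k\mu$.

The $n$ unknowns are $x_{0},x_{1},\ldots,x_{\nu}$ and $y_{l},z_{l}$ for $l\in[s]$. We denote the vector of all of them by $\bm{x}$. The inequality consists of the rows
\begin{align}
\max_{l\in S_{f}}y_{l}&\leq\max(x_{u}-c,\,x_{v}+c),
&&\text{$f=uv$ an edge},\quad 1\leq c\leq\mu,
\label{I-edge}
\\
x_{0}&\leq\max(y_{l}-c,\,z_{l}+c),
&&l\in[s],\quad -R<c\leq R,
\label{I-pin}
\end{align}
where $c$ is an integer. There are $\mu(\gamma+8ks)\leq m$ rows, and we repeat one of the rows \eqref{I-pin} to have exactly $m$. The matrices are refined, row-regular and of the stated form.

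For thresholds $t_{f}\in\{0,\ldots,\mu\}$, let $\sigma_{t}$ select $x_{u}$ in \eqref{I-edge} if $c\leq t_{f}$, and $x_{v}$ otherwise. In every row \eqref{I-pin}, let it select $z_{l}$. There are $(\mu+1)^{\gamma}$ such selections. It suffices to show that a generating test of width $k$ contains no restriction $\sigma_{t}|_{I}$ with $|I|\leq k$.

We first construct a solution adapted to $t$ and $I$. Let $F$ be the set of edges that have a row \eqref{I-edge} in $I$, and $\Lambda$ be the set of indices $l$ that have a row \eqref{I-pin} in $I$. Then $|F|+|\Lambda|\leq k$. Let $V$ be the set of endpoints of the edges in $F$, and $F^{\ast}$ be the set of all edges with both endpoints in $V$, so that $|F^{\ast}|\leq\binom{2k}{2}<2k^{2}$.

If $F$ is nonempty, then $|\Lambda|<k$. By Lemma~\ref{L-cover}, for each $f\in F$ we can choose an index $l(f)\in S_{f}\setminus\Lambda$ that lies in no $S_{f'}$ with $f'\in F^{\ast}\setminus\{f\}$. These indices are distinct.

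For $w\in V$ take $x_{w}$ from Lemma~\ref{L-forest}, and note that $|\eta_{f}|\leq3k\mu+\mu<R$ for $f\in F$. For the other vertices put $x_{w}=R+\mu$. Finally, set
\begin{equation*}
x_{0}=0,
\qquad
y_{l}=
\begin{cases}
\eta_{f},&\text{if $l=l(f)$ with $f\in F$},
\\
-R,&\text{otherwise},
\end{cases}
\qquad
z_{l}=-y_{l}-1.
\end{equation*}

We check that this regular vector is a solution. For $f\in F$, the left-hand side of \eqref{I-edge} equals $\eta_{f}$, and the row holds by \eqref{I-threshold}. For $f\in F^{\ast}\setminus F$, the left-hand side is $-R$, while the right-hand side is at least $-3k\mu$. For $f\notin F^{\ast}$, the left-hand side is less than $R$, while the right-hand side is at least $R$. A row \eqref{I-pin} is satisfied by its first term alone if $c\leq y_{l}$, and by its second term alone if $c>y_{l}$.

Moreover, in each row $i\in I$ the term not selected by $\sigma_{t}$ is less than the left-hand side:
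\begin{equation}
b_{ij}+(\bm{x})_{j}<(\bm{A}\bm{x})_{i}
\qquad
\text{for all $i\in I$ and $j\ne\sigma_{t}(i)$}.
\label{I-forced}
\end{equation}
For the rows \eqref{I-edge} this is part of \eqref{I-threshold}. For the rows \eqref{I-pin} it holds because $y_{l}=-R<c$ when $l\in\Lambda$.

Now consider a generating test. The vector $\bm{x}$ is a tropical sum of vectors from the sets $Y_{\sigma}$ of survivors, and one summand attains the coordinate $x_{0}$. So there are a survivor $\sigma$ and a solution $\bm{x}'\in Y_{\sigma}$ with $\bm{x}'\leq\bm{x}$ and $x'_{0}=0$.

For $f\in F$, consider the row \eqref{I-pin} with $l=l(f)$ and $c=\eta_{f}$. Its second term at $\bm{x}'$ is at most $z_{l}+\eta_{f}=-1$. The row must then be satisfied by its first term, which gives $y'_{l(f)}=\eta_{f}$. Consequently, $(\bm{A}\bm{x}')_{i}=(\bm{A}\bm{x})_{i}$ for all $i\in I$.

Since $\bm{x}'\leq\bm{x}$, inequalities \eqref{I-forced} remain true for $\bm{x}'$. As $\bm{A}\bm{x}'\leq\bm{G}_{\sigma}\bm{x}'$, they imply $\sigma|_{I}=\sigma_{t}|_{I}$. This is a restriction of a survivor, and so is not in the test.
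\end{proof}

We can now compare the two kinds of tests.

\begin{corollary}
\label{C-asymptotic}
Fix $k\geq2$, let $n\to\infty$, and put $g=g_{k}(n)$.
\begin{enumerate}
\item
Uniformly in $m\geq2g$, we have $\ln M_{k}(m,n)\geq(1-o(1))g\ln(m/g)$.
\item
If $m\geq n^{3}$, then both $\ln M_{k}(m,n)$ and $\ln N_{k}(m,n)$ are $\Theta(g\ln m)$.
\item
Both are $(1+o(1))g\ln(m/g)$ if $\ln m/\ln n\to\infty$. For $2\leq k\leq7$ and $k=10,11$, the same holds as soon as $m/g\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Deleting $2s+1$ random vertices from a graph on $n$ vertices removes each edge with probability at most $(4s+2)/n$. Hence $(1-(4s+2)/n)g\leq\gamma\leq g$. Since $s=O(\ln n)$ and $g\geq n-1$, both $\gamma$ and $\gamma+8ks$ are $(1+o(1))g$. Theorem~\ref{T-generating} then gives the first statement.

The other two follow from it, the inequality $M_{k}\leq N_{k}$ and Theorem~\ref{T-upper}. We use the error term $3g\ln n$ and the bound $g\leq n^{2}$, except in the last case. There \eqref{I-Moore} is sharp in order, and the second error term is $O(g)$.
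\end{proof}

In particular, for fixed $k$, finding the order of $\ln M_{k}(n^{3},n)$ is the same problem as finding the order of $g_{k}(n)$. This order is $n^{1+1/\lfloor k/2\rfloor}\ln n$ if and only if the girth conjecture holds for that $k$.

\section{Complexity of the backtracking procedure}
\label{S-B}

The procedure of \cite{Krivulin2020} goes through the rows $p=1,\ldots,m$, and branches over the nonzero entries $b_{pq}$ in row $p$ of the current matrix $\bm{B}$. For the chosen $q$ and each row $i>p$, it computes
\begin{equation*}
\delta_{ij}=b_{iq}-b_{pq}+\max(a_{pj},b_{pj}),
\qquad
j\ne q,
\end{equation*}
from the entries as they were before this choice. If $\delta_{ij}\geq a_{ij}$ for all $j\ne q$, it sets all $b_{ij}$ with $j\ne q$ to $\mathbb{0}$ (the first criterion). Otherwise, it sets to $\mathbb{0}$ those $b_{ij}$ for which $\delta_{ij}\geq b_{ij}$ (the second criterion). A sparse matrix is produced whenever an entry is chosen in the last row.

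The criteria are evaluated on a matrix modified by earlier choices, so the procedure is not literally a test of width $2$. We therefore analyze it directly.

\begin{theorem}
\label{T-procedure}
Let $g=\binom{n}{2}$. The procedure always produces at most $(m+1)^{g}$ matrices. If $n\geq4$ and $m\geq g$, then for some inequality it produces at least $(m/g)^{g}$ matrices.
\end{theorem}
\begin{proof}
Suppose that the procedure is about to choose an entry in row $p$. For a pair of columns $\{q,j\}$, let $W_{qj}$ be the number of rows $i\geq p$ in which both $b_{iq}$ and $b_{ij}$ are currently nonzero. We show by downward induction on $p$ that at most
\begin{equation*}
\Psi=\prod_{\{q,j\}}(1+W_{qj})
\end{equation*}
matrices are produced from this state. This is clear for $p=m+1$, and gives the upper bound for $p=1$.

Let $J$ be the set of columns with a nonzero entry in row $p$. Mark with a superscript $q$ the quantities for row $p+1$ after the choice of $q\in J$. Take distinct $q,j\in J$ and a row $i>p$ counted by $W_{qj}$. If $b_{iq}+b_{pj}\geq b_{ij}+b_{pq}$, then the choice of $q$ removes $b_{ij}$. Otherwise, the choice of $j$ removes $b_{iq}$. Since row $p$ is also counted by $W_{qj}$, we have $W_{qj}^{q}+W_{qj}^{j}\leq W_{qj}-1$.

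The numbers $\theta_{qj}=(1+W_{qj}^{q})/(1+W_{qj})$ thus satisfy $\theta_{qj}+\theta_{jq}\leq1$. No factor of $\Psi$ can increase, and hence
\begin{equation*}
\sum_{q\in J}\frac{\Psi^{q}}{\Psi}
\leq
\sum_{q\in J}\ \prod_{j\in J\setminus\{q\}}\theta_{qj}
\leq1.
\end{equation*}
For the last inequality, let each pair in $J$ play an independent game, possibly drawn, in which $q$ beats $j$ with probability $\theta_{qj}$. The products are the probabilities of the disjoint events that $q$ beats all the others. This completes the induction.

For the lower bound, take inequality \eqref{I-rows} for $k=2$ and the complete graph. We show that the branch which follows $\sigma_{t}$ never removes an entry selected by $\sigma_{t}$. Earlier removals can only decrease the numbers $\delta_{ij}$, so we may compute them from the original matrix. Let $p<i$ and $q=\sigma_{t}(p)$.

If $q$ is not an endpoint of the edge of row $i$, then all $\delta_{ij}$ equal $\mathbb{0}$. As $n\geq4$, some $a_{ij}$ with $j\ne q$ is nonzero. If $q$ is an endpoint, then some column $j$ lies outside the edges of both rows, and
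\begin{equation*}
\delta_{ij}\leq2m+a_{pj}\leq2m+a_{ij}-K<a_{ij}.
\end{equation*}
In both cases the first criterion fails.

Suppose that the second criterion holds for $j=\sigma_{t}(i)\ne q$. Take the solution $\bm{x}$ from the proof of Theorem~\ref{T-lower} with $I=\{p,i\}$. It satisfies $b_{pq}+x_{q}\geq\max(a_{pj},b_{pj})+x_{j}$, whence $b_{iq}+x_{q}\geq\delta_{ij}+x_{j}\geq b_{ij}+x_{j}$. This is impossible, because $b_{ij}+x_{j}$ is the unique largest term on the right of row $i$. So the procedure produces all the matrices $\bm{G}_{\sigma_{t}}$.
\end{proof}

\section{Numerical examples}
\label{S-N}

\begin{example}
Take inequality \eqref{I-rows} with $k=2$, $n=4$ and $m=6$, so that each edge of the complete graph has one row. The right-hand side for the edge $uv$ is $\max(x_{u}-1,x_{v}+1)$. By the proof of Theorem~\ref{T-procedure}, the procedure produces all $2^{6}=64$ sparse matrices.

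Among them are the eight matrices that select $x_{1}$, $x_{2}$ and $x_{3}$ in the rows of the edges $12$, $23$ and $13$, respectively. A regular vector in the corresponding set $X_{\sigma}$ would satisfy
\begin{equation*}
x_{1}-x_{2}\geq2,
\qquad
x_{2}-x_{3}\geq2,
\qquad
x_{1}-x_{3}\leq2.
\end{equation*}
These conditions are inconsistent, but any two of them are compatible.
\end{example}

\begin{example}
Let $n=10$ and $m=900$. The proof of Theorem~\ref{T-lower} gives the following numbers of matrices that survive every covering test of width $k$.
\begin{center}
\begin{tabular}{clcl}
$k$ & graph & edges & survivors, at least
\\
\hline
$2$ & complete graph & $45$ & $21^{45}>10^{59}$
\\
$3$ & $K_{5,5}$ & $25$ & $37^{25}>10^{39}$
\\
$4$ & Petersen graph & $15$ & $61^{15}>10^{26}$
\end{tabular}
\end{center}
By \eqref{I-global}, in each case at most $\binom{909}{9}<2\cdot10^{21}$ matrices suffice to cover all regular solutions.
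\end{example}

\section{Conclusion}

We have found how far pruning by at most $k$ rows at a time can reduce the family of sparse matrices for a two-sided max-plus inequality with many rows. For fixed $n\geq3$ and $k\geq2$, the best covering test leaves $\Theta(m^{g_{k}(n)})$ matrices in the worst case, and the exchange test attains this order. For fixed $k$ and large $n$, keeping only generators changes the exponent by a vanishing fraction. The exponent $\binom{n}{2}$ of the procedure in \cite{Krivulin2020} can be roughly halved by comparing triples of rows, but no test of bounded width makes it linear in $n$.

Two questions remain. We do not know whether the error term in \eqref{I-main} is $O(g_{k}(n))$ for every fixed $k$. We have also not determined the exact exponent for generating tests, which our bounds place between $g_{k}(n-O(k^{5}\ln n))$ and $g_{k}(n)$.

\end{document}
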